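# Asymptotically Optimal Brackets and the Cost of Short Tournaments under Partially Transferable Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tournament rule selects a winner, possibly at random, from the results of matches among $n$ agents. In the model of Pennock, Schvartzman, and Xue, an agent throws a match only if her opponent gains more than $\lambda+1$ times the winning probability that she gives up. There are Condorcet consistent rules that prevent such collusion for a constant selfishness $\lambda$, but they are defined on a full round robin. The knockout brackets analyzed so far all require $\lambda=\Omega(n)$.

We construct a random bracket that prevents pairwise collusion for $\lambda=O(\log n)$, and we show that every random bracket drawn before play begins requires $\lambda=\Omega(\log n)$. If a small additive gain $\alpha$ is tolerated, the optimal selfishness for brackets is $\Theta(\log\min\{n,1/\alpha\})$. We also prove that constant selfishness is incompatible with short tournaments. In any Condorcet consistent format that prevents pairwise collusion, however adaptive, some Condorcet winner must play at least $((n-1)/2)^{1/(\lambda^2+\lambda+1)}$ matches in expectation. Such a format needs $\lambda=\Omega(\sqrt{\log n/\log\log n})$ if it has polylogarithmically many rounds, and also if it plays only $n-1$ matches.

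## 1 Introduction

A tournament on $n$ agents records who would win the match between each pair, and a tournament rule turns this record into a distribution over the agents. A basic fairness requirement is Condorcet consistency: an agent who beats everyone must be selected. Under any such rule, there are tournaments in which two agents can raise their joint chance of winning by fixing their match [2].

Pennock, Schvartzman, and Xue [12] observed that agents care more about their own chances than about a partner's. They call a rule 2-$\mathrm{NM}_\lambda$ if the joint gain from fixing a match is never more than $\lambda$ times the sacrifice involved. They showed that Condorcet consistency forces $\lambda\ge1$ and conjectured that $\lambda=1$ is attainable. Later work achieved $\lambda=11$ [11] and $\lambda=2$ [5].

These rules take all $\binom n2$ results as input. Large competitions rarely play that many matches. They use a knockout bracket, a Swiss system, or small groups followed by a playoff, so that each agent plays only a few times. For brackets, the evidence has been negative. Of the three studied in [12], two require $\lambda=\Omega(n)$ and the third is manipulable for every $\lambda$. This leaves open whether selfishness can protect a short tournament at all.

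We answer this question for brackets, up to constant factors. There is a distribution over brackets that is 2-$\mathrm{NM}_\lambda$ for $\lambda=O(\log n)$, and no distribution over brackets achieves $\lambda<\frac12\log_2 n-1$. The rule plays exactly $n-1$ matches, and each agent plays $O(\log n)$ of them in expectation. We also determine how brackets trade $\lambda$ against an additive slack $\alpha$. For large $n$, the best slack is $2^{-\Theta(\lambda)}$ as $\lambda$ grows.

We then consider arbitrary formats, which may choose each match after seeing all earlier results. If a Condorcet consistent format is 2-$\mathrm{NM}_\lambda$, then some Condorcet winner must play at least $((n-1)/2)^{1/(\lambda^2+\lambda+1)}$ matches in expectation. Constant selfishness therefore requires polynomially many rounds. A variant of the argument rules out constant selfishness for every knockout, even with reseeding and an unlimited number of rounds. Table 1 summarizes the results.

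**Table 1.** Selfishness needed for exact pairwise non-manipulability. All formats are Condorcet consistent.

| Rule or class | Matches | Selfishness |
|---|---|---|
| Randomized Single Elimination Bracket | $n-1$ | no $\lambda$ suffices [12] |
| Randomized Voting Caterpillar | $n-1$ | $\Omega(n)$ [12] |
| Randomized Death Match | $n-1$ | $\Omega(n)$ [12] |
| BlockBonusedWinStrength | round robin | $2$ [5] |
| Randomized Harmonic Playoff | $n-1$ | $O(\log n)$ (Theorem 4) |
| Every bracket rule | $n-1$ | $\Omega(\log n)$ (Theorem 1) |
| Every format with polylogarithmic load | any | $\Omega(\sqrt{\log n/\log\log n})$ (Theorem 2) |
| Every adaptive knockout | $n-1$ | $\Omega(\sqrt{\log n/\log\log n})$ (Theorem 3) |

The construction starts from the observation that nothing is gained by fixing a final, since one agent wins exactly what the other loses. An early match is different. It may be worth a great deal to a strong agent and nothing to a weak one, who would lose in the next round anyway. We therefore arrange that two agents meet in the final with probability at least an $\Omega(1/\log n)$ fraction of what their match is worth to either of them. This guarantee must hold even for agents whose chance of winning is far below $1/\mathrm{poly}(n)$, so the analysis cannot discard unlikely brackets.

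### 1.1 Related Work

Suksompong [16] surveys tournaments in computational social choice. The study of pairwise collusion began with Altman, Procaccia, and Tennenholtz [3] and Altman and Kleinberg [2]. Schneider, Schvartzman, and Weinberg [14] showed that a random balanced bracket limits the joint gain of a pair to $1/3$, which is optimal. Later papers obtained the same bound for other rules and considered larger coalitions and random outcomes [4, 6, 10, 15]. Fischer, Procaccia, and Samorodnitsky [7] studied the quality of the winner selected by random voting trees.

Closest to our work are [5, 11, 12]. We do not improve the constant $2$ of Ding, Li, and Wang [5] for unrestricted rules. Our subject is the number of matches played. Our lower bounds use randomized versions of the superman-kryptonite tournament, which was introduced in [14] and applied to individual rules in [12]. Our upper bound uses the Yule–Harding distribution on trees [8]. Its group sizes resemble the harmonic splits in Aldous's beta-splitting model [1].

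## 2 Preliminaries

**Definition 1 (Tournament and tournament rule).** A tournament $T$ on $[n]$ specifies, for each pair of distinct agents, which one beats the other. A tournament rule $r$ on $n$ agents assigns a probability distribution $(r_1(T),\dots,r_n(T))$ to each such $T$.

A *king* of a tournament is an agent who reaches every other agent by a directed path of length at most two. Every tournament has a king [9]. Logarithms are in base two unless written $\ln$.

### 2.1 Fairness and Non-manipulability Properties

**Definition 2 (Condorcet consistency).** An agent who beats all others is a Condorcet winner. A rule is Condorcet consistent (CC) if it selects the Condorcet winner with probability one whenever she exists.

**Definition 3 (Monotonicity and non-manipulability [12]).** Suppose $j$ beats $i$ in $T$, and let $T'$ be obtained by reversing this match. Write
$$\mathrm{gain}=r_i(T')-r_i(T),\qquad \mathrm{loss}=r_j(T)-r_j(T').$$
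The rule is monotone if both quantities are always nonnegative. For $\lambda,\alpha\ge0$, it is 2-$\mathrm{NM}_\lambda$-$\alpha$ if we always have
$$\mathrm{gain}-\mathrm{loss}\le\lambda\max\{-\mathrm{gain},\mathrm{loss}\}+\alpha .$$
When $\alpha=0$, we call the rule 2-$\mathrm{NM}_\lambda$.

For a monotone rule, the condition reads $\mathrm{gain}\le(\lambda+1)\,\mathrm{loss}+\alpha$. For any rule, it implies
$$r_i(T')-r_i(T)\le(\lambda+1)\,r_j(T)+\alpha. \tag{1}$$
Indeed, (1) is trivial if the gain is negative. Otherwise both $\mathrm{loss}$ and $\max\{-\mathrm{gain},\mathrm{loss}\}$ are at most $r_j(T)$. Our lower bounds use only (1), so they do not assume monotonicity.

### 2.2 Tournament Formats

**Definition 4 (Format and load).** A format is a randomized procedure that plays matches one at a time and then names a winner. Each match is between a new pair of agents and may be chosen using all earlier results. We identify a format with the rule it computes. Its *load* is the maximum, over tournaments with a Condorcet winner, of the expected number of matches that the Condorcet winner plays.

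If each agent plays at most once per round, then a format that lasts $D$ rounds has load at most $D$.

**Definition 5 (Knockout).** A knockout is a format that repeatedly pairs two undefeated agents until one is left, and names her the winner.

Every CC format that always stops within $n-1$ matches is a knockout. It cannot stop with two undefeated agents, since either could be a Condorcet winner. If it ever scheduled a defeated agent, she could lose again, and $n-1$ matches would then leave two agents undefeated.

**Definition 6 (Bracket rule).** A bracket on a set $S$ is a rooted tree whose leaves are the agents of $S$ and whose internal nodes each have two unordered children. It need not be balanced. Each internal node is a match between the winners of its children. A bracket rule draws a bracket on $[n]$ from a distribution that does not depend on the tournament, and selects the winner of the root.

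Every bracket rule is CC and monotone. Reversing the match between $i$ and $j$ changes nothing unless they meet, and if they meet, the loser is eliminated.

### 2.3 Tournament Rules

The **Randomized Death Match** (RDM) repeatedly pairs two uniformly random undefeated agents. For a node $\nu$ of a bracket $B$, let $|\nu|$ be the number of leaves below it, and put
$$y(B)=\prod_{\nu\text{ internal}}\frac{2}{|\nu|-1}.$$
On $s$ agents, RDM is the bracket rule that plays $B$ with probability $y(B)/s!$ [8]. To see this, note that the matches of $B$ can be scheduled in $(s-1)!/\prod_\nu(|\nu|-1)$ orders, each of probability $\prod_{k=2}^s\binom k2^{-1}$.

Our rule has the parameters
$$L=\lfloor\log n\rfloor+1,\qquad \gamma=\frac1{36L}.$$
Let $c(n,N)$ be the number of permutations of $[n]$ with $N$ cycles. Recall that there are $(2N-3)!!$ brackets on $N$ agents, where $(-1)!!=1$. The **Randomized Harmonic Playoff** (RHP) proceeds as follows.

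1. Choose $N\in[n]$ with probability proportional to $\gamma^N\,(2N-3)!!\,c(n,N)$.
2. Choose a uniformly random permutation of $[n]$ with $N$ cycles. Each cycle forms a *group*.
3. Run RDM independently in each group.
4. The $N$ group winners enter a *playoff*, whose bracket is uniform among all $(2N-3)!!$ brackets.

RHP is a bracket rule, and it treats the agents symmetrically.

## 3 Lower Bounds

We begin with brackets.

**Theorem 1.** *If a bracket rule on $n$ agents is 2-$\mathrm{NM}_\lambda$-$\alpha$, then for every integer $m$ with $2\le m\le n$,*
$$\log m\le 2(\lambda+1)+(m-1)\alpha .$$
*In particular, every 2-$\mathrm{NM}_\lambda$ bracket rule has $\lambda\ge\frac12\log n-1$.*

*Proof.* If $m$ agents beat all the others, then deleting the other leaves from a bracket leaves a bracket on these $m$ agents with the same winner. We may therefore assume $m=n$.

Let $T^i$ be the random tournament in which $i$ beats everyone and all other matches are decided by fair coins. Let $T^{ij}$ be $T^i$ with the match between $i$ and $j$ reversed. By (1),
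$$1-r_i(T^{ij})\le(\lambda+1)\,r_j(T^{ij})+\alpha. \tag{2}$$

Fix a bracket in which $i$ has depth $d_i$. Agent $i$ fails to win $T^{ij}$ exactly when $j$ is one of her $d_i$ opponents in $T^i$. Consider the opponent $j$ whom she meets with $k$ matches still to follow. In $T^{ij}$, this opponent wins the bracket with probability $2^{-k}$, because those $k$ matches are decided by unused coins. An agent $j$ who does not meet $i$ cannot win $T^{ij}$.

Summing (2) over $j$ and taking expectations gives
$$\mathbb E[d_i]\le 2(\lambda+1)+(n-1)\alpha .$$
Every bracket satisfies $\sum_i2^{-d_i}=1$, so by convexity the average of the $d_i$ is at least $\log n$. ∎

This proof does not extend to adaptive formats, which can give byes to an agent who causes an upset. To handle them, we vary the strength of that agent.

**Definition 7 (Kryptonite of strength $q$).** Fix distinct agents $i,j$ and a tournament $\Gamma$ on the other $n-2$ agents. In the random tournament $T_q$, agent $i$ beats everyone in $\Gamma$, agent $j$ beats $i$, and $j$ beats each agent of $\Gamma$ independently with probability $q$. Write $\varphi(q)=\mathbb E[r_j(T_q)]$.

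The first part of the next lemma says that a non-manipulable rule cannot reward the kryptonite's strength too steeply. It makes no assumption on how the rule is computed.

**Lemma 1.** *Let $r$ be CC and 2-$\mathrm{NM}_\lambda$.*

1. *The function $(1-q)^{\lambda(\lambda+1)}\varphi(q)$ is non-increasing on $[0,1)$.*
2. *If a format computes $r$ and $j$ plays $d$ matches in expectation on $T_1$, then $\varphi(q)\ge1-(1-q)d$.*

*Proof.* Reversing the match between $i$ and $j$ makes $i$ a Condorcet winner. By (1), every realization $T$ of $T_q$ satisfies
$$\sum_{u\ne i,j}r_u(T)=1-r_i(T)-r_j(T)\le\lambda\,r_j(T). \tag{3}$$

For $u\neq i,j$, let $T_q^{j\to u}$ and $T_q^{u\to j}$ denote $T_q$ with the indicated result forced. The expectation $\varphi$ is multilinear in the probabilities of the individual matches, so we can differentiate one match at a time (Russo's formula [13]). Using (1) and then (3),
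$$
\begin{aligned}
\varphi'(q)&=\sum_{u\ne i,j}\mathbb E\big[r_j(T_q^{j\to u})-r_j(T_q^{u\to j})\big]
\le(\lambda+1)\sum_{u\ne i,j}\mathbb E\big[r_u(T_q^{u\to j})\big]\\
&=\frac{\lambda+1}{1-q}\sum_{u\ne i,j}\mathbb E\big[r_u(T_q)\,\mathbf 1\{u\text{ beats }j\}\big]
\le\frac{\lambda(\lambda+1)}{1-q}\,\varphi(q).
\end{aligned}
$$
This proves the first statement.

For the second, $j$ is the Condorcet winner of $T_1$. Obtain $T_q$ from $T_1$ by reversing each of her matches against $\Gamma$ with probability $1-q$. With the same random choices, the format runs identically on the two tournaments unless a match that $j$ plays on $T_1$ has been reversed. This has probability at most $(1-q)d$. ∎

Both statements remain true after averaging over a random choice of $(i,j,\Gamma)$. We write $\bar\varphi$ for the averaged function.

**Theorem 2.** *Let $n\ge3$ and $D\geq 1$. If a CC format on $n$ agents is 2-$\mathrm{NM}_\lambda$ and has load at most $D$, then*
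$$D^{\lambda^2+\lambda+1}\ge\frac{n-1}2 .$$
*In particular, load $(\log n)^{O(1)}$ forces $\lambda=\Omega(\sqrt{\log n/\log\log n})$.*

*Proof.* Choose $i$, $j$, and $\Gamma$ uniformly at random. Let $T^-$ be $T_{1/2}$ with the match between $i$ and $j$ reversed. In $T^-$, agent $i$ is the Condorcet winner and all other matches are fair coins. Hence, given $T^-$, agent $j$ is uniform among the other $n-1$ agents.

It follows that on $T^-$ the format plays $i$ against $j$ with probability at most $D/(n-1)$. If it does not play this match, then it runs identically on $T_{1/2}$ and selects $i$. Thus $\bar\varphi(1/2)\le D/(n-1)$.

Now take $q=1-\frac1{2D}\ge\frac12$. The second part of Lemma 1 gives $\bar\varphi(q)\ge\frac12$, and the first part gives
$$\frac12\,(2D)^{-\lambda(\lambda+1)}\le 2^{-\lambda(\lambda+1)}\,\frac D{n-1}.$$
Rearranging proves the theorem. ∎

A knockout can have linear load, so it needs a separate argument.

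**Theorem 3.** *If a knockout on $n\ge3$ agents is 2-$\mathrm{NM}_\lambda$, then*
$$\big(2(\lambda+1)(1+\ln n)\big)^{\lambda(\lambda+1)}\ge\frac n2 .$$
*In particular, $\lambda=\Omega(\sqrt{\log n/\log\log n})$.*

*Proof.* Choose $i$ and $j$ uniformly, and let $\Gamma$ be a uniformly random linear order.

We first show that $\bar\varphi(0)\le1/n$. In $T_0$, agent $j$ beats only $i$, so she can win only by sitting out the first $n-2$ matches. This event is unaffected by reversing her match with $i$, which produces a uniformly random linear order with $j$ last. For such an order, let $E_u$ be the event that agent $u$ sits out the first $n-2$ matches. These events are disjoint. Moreover, $E_u$ depends only on the format's random choices and the relative order of the other agents, so it is independent of whether $u$ is last. Hence $\bar\varphi(0)\le\sum_u\Pr[E_u]/n\le1/n$.

Next we bound the expected number $d$ of matches that $j$ plays on $T_1$, which is a uniformly random linear order with $j$ first. Call one of her matches *critical* if her opponent is, at that moment, the best undefeated agent other than $j$.

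Suppose that we reverse the match between $j$ and $u$. Then $j$ loses exactly the probability that this match is played, and $u$ can win only if the match is critical. Applying (1) and summing over $u$ gives
$$d\le(\lambda+1)\,\mathbb E[\text{number of critical matches}].$$

To bound the right side, define the *block* of an undefeated agent to consist of herself and everyone she has eliminated, directly or through a chain of matches. Let $R$ be the set of agents outside the block of $j$. Every match played so far lies inside a block. Therefore, given the history and the identity of $j$, the best agent of $R$ lies in a given block of size $b$ with probability $b/|R|$.

A match between $j$ and the head of that block is thus critical with probability $b/|R|$, and it reduces $|R|$ by $b$. These probabilities sum to at most $\sum_{k=1}^{n-1}1/k$. So $d\le D$, where $D=(\lambda+1)(1+\ln n)$.

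Lemma 1 with $q=1-\frac1{2D}$ now yields $\frac12(2D)^{-\lambda(\lambda+1)}\le\bar\varphi(0)\le\frac1n$. ∎

## 4 Upper Bounds

Our main result matches Theorem 1 up to a constant factor.

**Theorem 4.** *For every $n\ge2$, RHP is monotone, CC, and 2-$\mathrm{NM}_\lambda$ for $\lambda=86\log n+111$. Each agent plays $O(\log n)$ matches in expectation.*

We first describe RHP by weights. A *draw* on a nonempty set $S\subseteq[n]$ consists of a partition of $S$ into groups, a bracket $B_G$ on each group $G$, and a playoff bracket whose leaves are the groups. Its weight is
$$w=\prod_{G}\frac{\gamma\,y(B_G)}{|G|}.$$
A set $G$ supports $(|G|-1)!$ cycles, so RHP chooses a draw on $[n]$ with probability proportional to its weight. The weight does not depend on the shape of the playoff.

Fix a tournament. For $U\subseteq[n]$, let $g_U(S)$ be the total weight of the draws on $S$ that are won by a member of $U$. Let $f_U(S)$ be the same sum restricted to draws with one group. Both functions vanish on the empty set. We write $f_i$ and $g_i$ when $U=\{i\}$, and we write $V(i)$ for the set of agents that $i$ beats.

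For nonnegative set functions, define
$$(f*g)(S)=\sum_{A\subseteq S}f(A)\,g(S\setminus A).$$
This product is commutative and associative, and it preserves pointwise inequalities. All powers of set functions below refer to it. For example, $g_U^m(S)$ is the total weight of the ordered lists of $m$ draws that partition $S$ and are each won by a member of $U$.

### 4.1 Cutting and Joining Brackets

To *graft* a bracket $B$ above a node $\nu$ is to insert a match between the winners of $\nu$ and $B$, whose winner takes the place of the winner of $\nu$. The following identity is the reason for using RDM in the groups.

**Lemma 2.** *Let $A$ and $B$ be brackets on disjoint sets, where $i$ is a leaf of $A$ and $B$ has $b$ leaves. Consider the brackets obtained by grafting $B$ above a node on the path from $i$ to the root of $A$, endpoints included. Their $y$-values sum to $\frac2b\,y(A)\,y(B)$.*

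*Proof.* Let the nodes of the path have $1=m_0<m_1<\dots<m_d$ leaves, and put
$$P_k=\prod_{l=k+1}^d\frac{m_l-1}{m_l+b-1}\qquad(-1\le k\le d).$$
Grafting above the $k$th node gives the value
$$y(A)\,y(B)\,\frac{2P_k}{m_k+b-1}=\frac2b\,y(A)\,y(B)\,(P_k-P_{k-1}).$$
The sum telescopes, with $P_d=1$ and $P_{-1}=0$. ∎

We use the lemma in the following form. Let $\mathcal A$ be a draw containing $i$, and let $\mathcal B$ be a one-group draw on a disjoint set. Graft the bracket of $\mathcal B$ into the group of $i$, anywhere on her path to the root of that group. Enlarging a group only decreases its factor $1/|G|$, so the resulting draws have total weight at most
$$\frac2\gamma\,w(\mathcal A)\,w(\mathcal B). \tag{4}$$

**Lemma 3.** *If $u,v\in S$ and $u$ beats $v$, then $g_v(S)\le K\,g_u(S)$, where $K=2^{2L+7}$.*

*Proof.* Take a draw on $S$ won by $v$. Consider the match that $u$ loses, and let $B$ be the subtree she won to reach it. Delete $B$ and this match. The agent who beat $u$ advances as before, so the remaining draw $\mathcal A$ is still won by $v$.

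If the deleted match was in the playoff, then $B$ is itself a draw $\mathcal B$. If it was inside a group, make $B$ into a one-group draw $\mathcal B$. Join $\mathcal A$ and $\mathcal B$ by a new playoff final. The resulting draw has weight $w(\mathcal A)w(\mathcal B)$ and is won by $u$.

This draw determines $\mathcal A$ and $\mathcal B$. It has at most $2n$ preimages of the first kind, one for each node of the playoff of $\mathcal A$, and each has weight $w(\mathcal A)w(\mathcal B)$. Summing (4) over the leaves of $\mathcal A$ shows that its preimages of the second kind have total weight at most $\frac{2n}\gamma w(\mathcal A)w(\mathcal B)$. Finally, $2n+2n/\gamma\le74nL\le K$. ∎

The next lemma shows that a long list of groups can be shortened at a gain in weight. This is where we need $\gamma=O(1/\log n)$.

**Lemma 4.** *For every $U\subseteq[n]$ and every $N\ge2L$, we have $f_U^N\le\frac14f_U^{N-1}$.*

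*Proof.* Call two groups *similar* if their sizes lie in the same interval $[2^k,2^{k+1})$. There are $L$ such intervals. Among any $N\ge2L$ groups, the number of ordered pairs of distinct similar groups is at least $N^2/L-N\ge N^2/(2L)$. By symmetry, the lists whose first two groups are similar carry at least a $1/(2L)$ fraction of $f_U^N(S)$.

In such a list, let the first two groups have brackets $A$ and $B$ and sizes $a$ and $b$, and put $s=a+b$. Join them by a final match to form one group, whose winner is still in $U$. The old weight divided by the new weight is
$$\frac{\gamma^2\,y(A)\,y(B)/(ab)}{2\gamma\,y(A)\,y(B)/(s(s-1))}=\frac{\gamma\,s(s-1)}{2ab}\le\frac{9\gamma}4 ,$$
since $a$ and $b$ are within a factor of two. Each new list arises from at most two old lists. Hence $f_U^N\le2L\cdot\frac{9\gamma}2\,f_U^{N-1}=\frac14f_U^{N-1}$. ∎

### 4.2 Long Playoff Runs

The playoff of RHP is usually small. We need something stronger: conditioned on a given agent winning, however unlikely that is, she usually plays few playoff matches. The following lemma provides this.

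**Lemma 5.** *For every $V\subseteq[n]$ and every $m>2L$, we have $g_V^m\le2^{13L+24-m}\,g_V$.*

*Proof.* Fix $S$. We may assume $m\le n$, since otherwise the left side is zero. Consider a list of draws $\mathcal A_1,\dots,\mathcal A_m$ counted by $g_V^m(S)$. We will keep one of them and replace all the others by a single draw that can be attached to it without changing its winner.

*Choosing the draw to keep.* For each draw $\mathcal A$, fix a king $z(\mathcal A)$ of the tournament on its group winners. Choose $\kappa$ so that $z=z(\mathcal A_\kappa)$ is a king among $z(\mathcal A_1),\dots,z(\mathcal A_m)$. Let $R$ be the set of agents of $S$ outside $\mathcal A_\kappa$. Let $U\subseteq R$ consist of the agents reachable from $V(z)\cap R$ by a directed path of length at most three inside $R$.

Every group winner of every other draw $\mathcal A_k$ lies in $U$. Indeed, $z$ reaches $z(\mathcal A_k)$ in at most two steps, $z(\mathcal A_k)$ reaches each group winner of $\mathcal A_k$ in at most two more, and every agent after $z$ on this walk is in $R$. Note that $z$, $R$, and $U$ are determined by $S$ and $\mathcal A_\kappa$.

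*Bounding the other draws.* Fix $\kappa$ and $\mathcal A_\kappa$, and suppose the other $m-1$ draws have $N$ groups in total. There are at most $2^NN!$ ways to arrange $N$ given groups into an ordered list of $m-1$ playoff brackets. To see this, order the children of every node. A forest with ordered children is encoded by a binary string of length $2N-m+1$ together with an ordering of the groups, and each arrangement corresponds to $2^{N-m+1}$ such forests.

The quantity $f_U^N(R)$ counts each family of $N$ groups $N!$ times. By Lemma 4, the total weight of the possible lists of other draws is therefore at most
$$\sum_{N\ge m-1}2^Nf_U^N(R)\le f_U^{2L}(R)\sum_{N\ge m-1}2^N4^{2L-N}=2^{4L+2-m}f_U^{2L}(R).$$

An ordered list of $2L$ groups defines a playoff in which the first two groups meet and the rest enter one by one. This map is two-to-one, and the winner is one of the group winners. Hence $f_U^{2L}(R)\le2g_U(R)$. Applying Lemma 3 at most three times to each member of $U$ gives $g_U(R)\le nK^3g_{V(z)}(R)$. So the other draws contribute at most
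$$2^{4L+3-m}\,nK^3\,g_{V(z)}(R). \tag{5}$$

*Reattaching.* Take a draw on $R$ won by a member of $V(z)$, and insert it into $\mathcal A_\kappa$ as the first playoff opponent of the group of $z$. Agent $z$ wins the new match, so the winner of $\mathcal A_\kappa$ is unchanged and lies in $V$. The weights multiply. The resulting draw on $S$, together with $z$, determines both parts. Thus, for each $\kappa$,
$$\sum_{\mathcal A_\kappa}w(\mathcal A_\kappa)\,g_{V(z)}(R)\le n\,g_V(S).$$
Combine this with (5) and sum over the $m\le n$ values of $\kappa$. Since $n<2^L$,
$$g_V^m(S)\le2^{4L+3-m}\,n^3K^3\,g_V(S)\le2^{13L+24-m}\,g_V(S).\qquad∎$$

### 4.3 Proof of Theorem 4

RHP is monotone and CC because it is a bracket rule. Let $j$ beat $i$ in $T$, and let $T'$ be obtained by reversing this match. We compute all set functions in $T'$. Let $Z$ be the total weight of the draws on $[n]$, and put
$$t_m=\big(f_i*g_{V(i)}^m*g_j\big)([n]),\qquad F=\sum_{m\ge0}t_m .$$

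A draw won by $i$ is specified by the bracket of her group and the ordered list of draws whose winners she meets in the playoff. So $t_m$ is the weight of the draws in which $i$ wins her group, wins $m$ playoff matches, and then meets $j$ in the playoff final. Each of these draws is won by $j$ in $T$ and by $i$ in $T'$. Since every fixed bracket is monotone,
$$Z\cdot\mathrm{loss}\ge F. \tag{6}$$

On the other hand, $Z\cdot\mathrm{gain}$ is the weight of the draws in which $i$ meets $j$ and wins the draw in $T'$. There are two cases.

*They meet inside a group.* Delete this match and the subtree won by $j$. What remains is a draw won by $i$, and the deleted subtree forms a one-group draw won by $j$. By (4), this case has total weight at most
$$\frac2\gamma\,(g_i*f_j)([n])\le\frac2\gamma\,(g_i*g_j)([n])=72L\,F .$$

*They meet in the playoff.* If $i$ has $m$ other playoff opponents, then $j$ can occupy any of $m+1$ positions in her list, and the weight does not depend on the position. This case therefore has total weight $\sum_m(m+1)t_m$.

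Let $m_0=14L+24$. The terms with $m\le m_0$ sum to at most $(m_0+1)F$. For $m>m_0$, Lemma 5 gives $t_m\le2^{13L+24-m}t_1$. Also, $t_m=0$ unless $m+1\le n$. Hence the remaining terms sum to at most $n\,2^{13L+24-m_0}\,t_1\le F$.

Adding the two cases and using (6),
$$\mathrm{gain}\le(86L+26)\cdot\mathrm{loss}.$$
Thus RHP is 2-$\mathrm{NM}_\lambda$ for every $\lambda\ge86L+25$, and $86L+25\le86\log n+111$.

It remains to count matches. In her group, an agent plays at most $\sum_{k=2}^n2/k\le2\ln n$ matches in expectation. In the playoff, she plays at most $N-1$. The draws with $N$ groups have total weight $\frac{(2N-3)!!}{N!}f_{[n]}^N([n])$. By Lemma 4, this quantity at least halves from $N-1$ to $N$ once $N\ge2L$. Hence $\mathbb E[N]\le2L+1$. ∎

### 4.4 The Trade-off Between $\lambda$ and $\alpha$

A reduction to fewer agents extends Theorem 4 to approximate non-manipulability.

**Theorem 5.** *Let $n\ge2$ and $0\le\alpha\le\frac12$. Put $M=\min\{n,\lceil1/\alpha\rceil\}$, with $M=n$ when $\alpha=0$. Some bracket rule on $n$ agents is 2-$\mathrm{NM}_\lambda$-$\alpha$ for $\lambda=86\log M+111$, and none is 2-$\mathrm{NM}_\lambda$-$\alpha$ for $\lambda<\frac12\log M-\frac32$.*

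*Proof.* The lower bound is Theorem 1 with $m=M$, since $(M-1)\alpha\le1$. If $M=n$, the upper bound is Theorem 4.

Otherwise, split the agents uniformly at random into $M$ pools whose sizes differ by at most one. Play any bracket in each pool, and run RHP on the $M$ pool winners. This is a bracket rule.

Two given agents share a pool with probability at most $(\lceil n/M\rceil-1)/(n-1)\le1/M\le\alpha$, so this event contributes at most $\alpha$ to the gain. If they are in different pools, their match does not affect the pool winners. Conditioned on those winners, Theorem 4 bounds the gain by $\lambda+1$ times the loss. Losses are nonnegative in every bracket, so averaging gives $\mathrm{gain}\le(\lambda+1)\,\mathrm{loss}+\alpha$. ∎

For each of the three brackets considered in [12], the gains from manipulation at a fixed $\lambda$ do not vanish as $n$ grows. The same holds for all brackets, and we can identify the rate.

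**Corollary 1.** *If $n\ge2^{2\lambda+3}$, every 2-$\mathrm{NM}_\lambda$-$\alpha$ bracket rule on $n$ agents has $\alpha\ge2^{-2\lambda-3}$. Conversely, for all sufficiently large $\lambda$ and every $n$, some bracket rule is 2-$\mathrm{NM}_\lambda$-$\alpha$ with $\alpha=2^{-\Omega(\lambda)}$.*

*Proof.* Apply Theorem 1 with $m=\lceil2^{2\lambda+3}\rceil$, and Theorem 5 with $1/\alpha=\lfloor2^{(\lambda-111)/86}\rfloor$. ∎

## 5 Discussion

We have shown that the linear selfishness required by the familiar brackets is not inherent in single elimination. A suitable random bracket needs only logarithmic selfishness, and no bracket does asymptotically better. Some growth with $n$ is unavoidable for every CC format with polylogarithmic load and for every knockout. In particular, any format achieving the value $\lambda=1$ conjectured in [12] must have load at least $((n-1)/2)^{1/3}$.

Our bounds are tight only for brackets drawn in advance. For adaptive knockouts and for formats with polylogarithmic load at least that of RHP, the optimal selfishness lies between $\Omega(\sqrt{\log n/\log\log n})$ and $O(\log n)$, and we do not know whether adaptivity helps. We also do not know whether, for every $\varepsilon>0$, load $n^\varepsilon$ suffices for some constant $\lambda$. Finally, we have not optimized the constants in Theorem 4, and it would be useful to find the best brackets for the field sizes that occur in practice.
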